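\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\priv}{\mathcal{P}^{\mathrm{priv}}}
\newcommand{\nq}[1]{\|#1\|_{\mathcal{Q}}}
\newcommand{\RAM}{R_{\mathrm{AM}}}
\newcommand{\RFW}{R_{\mathrm{FW}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{teo}{Theorem}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\begin{document}

\title{Population Guarantees for Private Linear Queries\\ via a Single Gaussian Perturbation}
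\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives short proofs of the population guarantees of Micali, Lezane and Betken for the differentially private release of linear queries. Their main bound was derived from entropy regularization, randomized smoothing and a convergence theorem for accelerated stochastic mirror descent. We obtain a stronger bound by adding Gaussian noise to the histogram once and returning the nearest distribution. The analysis consists of the triangle inequality and one comparison of Gaussian variances. We also prove the guarantees for their two iterative algorithms themselves, from a single elementary inequality. To do so, we correct misprints in the two algorithms and make explicit a restriction on the privacy parameter without which no algorithm satisfies the main bound.
\end{abstract}

\section{Introduction}

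Sensitive data are usually collected in order to learn about the population behind them. Differential privacy \cite{DMNS} limits what a published analysis reveals about any one record. A private synthetic distribution is a convenient form of publication, since it can be sampled and queried freely. Its quality is measured by the largest error it makes, relative to the population, on a given class of queries.

This article concerns two bounds on this error due to Micali, Lezane and Betken \cite{MLB}. Consider $n$ samples from a distribution $\cP$ on $k$ points, and a query class $\Q$ of Gaussian width $w$ and $\ell_1$-diameter $D_1$. For privacy parameters $(\varepsilon,\delta)$, put $L=\log(1/\delta)$. The main result, Theorem~5 of \cite{MLB}, states that for $n\ge w^3L/(\varepsilon\log^{3/2}k)$ the output of a private accelerated mirror descent (DPAM) satisfies
\begin{equation}\label{eq:AM}
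\EE\max_{q\in\Q}\langle q,\cP-\priv\rangle=\cO(\RAM),
\qquad \RAM:=\frac{w^{1/2}(L\log k)^{1/4}}{(\varepsilon n)^{1/2}}.
\end{equation}
Its companion, Theorem~3 of \cite{MLB}, states that a private Frank--Wolfe method (DPFW) satisfies
\begin{equation}\label{eq:FW}
\EE\max_{q\in\Q}\langle q,\cP-\priv\rangle=\cO\Big(\RFW+D_1\sqrt{\tfrac{\log k}{n}}\Big),
\qquad \RFW:=\frac{(L\log k)^{1/5}\log^{2/5}|\Q|}{(\varepsilon n)^{2/5}}.
\end{equation}

\subsection*{Related Works}

The proof of \eqref{eq:AM} in \cite{MLB} regularizes the objective, shows that its Gaussian convolution is smooth, and invokes a convergence theorem from \cite{dGL}. The proof of \eqref{eq:FW} passes through a dual problem, its Frank--Wolfe gap and the Karush--Kuhn--Tucker conditions.

The shortest alternative route that we know of is private multiplicative weights \cite{HR,HLM}, in the selection-only form used by Fitzsimons \cite{Fit} and Zou \cite{Zou} in their work on pure privacy. It has four steps: a regret bound, a bound for noisy selection, composition over the rounds, and a choice of the number of rounds. Algorithms of this type already improve the exponent $2/5$ in \eqref{eq:FW} to $1/2$, and population guarantees in terms of $\log|\Q|$ and $\log k$ follow from \cite{GGP}. A population bound in terms of $w$ requires a further argument.

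Perturbing once and then fitting a distribution is an old idea \cite{BCD,GRU}. The projection mechanism \cite{NTZ} applies it to the vector of answers and controls the mean squared error. Closest to our algorithm is the private signed measure mechanism of He, Vershynin and Zhu \cite[Theorem~3.6]{HVZ}. It adds discrete Laplace noise to a histogram, takes the nearest probability measure, and has error governed by a Laplacian complexity. Ding, He and Zhu \cite{DHZ} develop this into a general framework. Both analyses measure the error against the observed dataset.

Our treatment of DPFW and DPAM uses the ``be the leader'' argument of online learning \cite{KV}. The link between Frank--Wolfe and mirror descent is due to Bach \cite{Bach}. Analyses of averaged and accelerated iterations of the kind we use appear in \cite{Lan,Cut,WAL}.

\subsection*{Our contributions}

We show that the rate \eqref{eq:AM} needs none of the four steps above. One Gaussian perturbation has empirical error $\cO(\min\{1,x\})$ with $x=w\sqrt L/(\varepsilon n)$, and $\min\{1,x\}\le\sqrt x=\RAM/\log^{1/4}k$. The sampling error is $\cO(\sqrt{w/n})$ by Lemma~\ref{lem:sampling}. Together these give \eqref{eq:AM} for every $n$ (Theorem~\ref{thm:one}). The mechanism is the Gaussian analogue of the one in \cite{HVZ}, and we do not claim it as new. What we add is this implication and Lemma~\ref{lem:sampling}, which uses standard tools but which we have not seen stated.

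The theorems of \cite{MLB} are about specific algorithms, so we also prove \eqref{eq:FW} for DPFW and \eqref{eq:AM} for DPAM (Theorems~\ref{thm:FW} and~\ref{thm:AM}). Both proofs sum the same one-step inequality. Neither uses strong duality, smoothness of the Gaussian convolution, or an external convergence theorem.

The printed statements need two kinds of correction. First, the algorithms and parameters in \cite{MLB} contain misprints, which we identify in Section~\ref{sec:iter}. Second, \eqref{eq:AM} requires
\begin{equation}\label{eq:eps}
\varepsilon=\cO\big(\sqrt{L\log k}\big),
\end{equation}
which holds in particular for all $\varepsilon\le1$. Without \eqref{eq:eps}, the bound fails for every algorithm, private or not (Appendix~\ref{app:lower}).

\section{Preliminaries}\label{sec:prelim}

The data universe is $\mathcal Z=\{1,\dots,k\}$ with $k\ge2$, and $\Delta_k\subset\RR^k$ is the set of distributions on it. The dataset $S_n=(z_1,\dots,z_n)$ consists of independent draws from $\cP\in\Delta_k$. Its histogram is $\cP_n=\frac1n\sum_i e_{z_i}$, where $e_1,\dots,e_k$ is the standard basis. The query class $\Q\subset[-1,1]^k$ is finite, satisfies $\Q=-\Q$, and contains a nonzero vector. Its $\ell_r$-diameter is therefore $D_r=2\max_{q\in\Q}\|q\|_r$. We set
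\[
\nq{x}:=\max_{q\in\Q}\langle q,x\rangle,\qquad w:=\EE\nq{\xi},\quad \xi\sim\mathcal N(0,I_k).
\]
By symmetry of $\Q$, the map $\nq{\cdot}$ is a seminorm. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\nq{x}\le\tfrac12D_\infty\|x\|_1\le\|x\|_1,\qquad \nq{x}\le\tfrac12D_1\|x\|_\infty .
\end{equation}
In particular, any two distributions are within distance $D_\infty\le2$. We call $\nq{\cP-\priv}$ the \emph{population loss} and $\nq{\cP_n-\priv}$ the \emph{empirical loss}. Constants in $\cO(\cdot)$ are absolute.

\subsection*{Differential Privacy}

Two datasets are \emph{neighboring} if one arises from the other by replacing a single record.

\begin{defin}
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in B)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in B)+\delta$ for all neighboring $S,S'$ and all events $B$. It is $\rho$-zCDP if, for all such $S,S'$ and all $\beta>1$, the R\'enyi divergence of order $\beta$ between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\beta\rho$.
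\end{defin}

We use the following standard facts. Theorem~\ref{thm:one} needs only the first two.

\begin{prop}[Bun and Steinke \cite{BS}]\label{prop:dp}\leavevmode
\begin{enumerate}
\item[(i)] Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
\item[(ii)] Any post-processing of a $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
\item[(iii)] An adaptive composition of $T$ algorithms, each $(\varepsilon_0,0)$-DP, is $T\varepsilon_0^2/2$-zCDP.
\end{enumerate}
\end{prop}

Like the privacy analysis in \cite[Appendix~C.2]{MLB}, ours takes $\delta$ to be small. Precisely, we assume $L=\log(1/\delta)\ge\max\{1,\varepsilon\}$ throughout. Put
\[
\rho_0:=\frac{\varepsilon^2}{16L},\qquad \sigma_0:=\frac{4\sqrt L}{\varepsilon n}.
\]
Since $\rho_0+2\sqrt{\rho_0L}\le\varepsilon/16+\varepsilon/2$, any post-processing of a $\rho_0$-zCDP algorithm is $(\varepsilon,\delta)$-DP.

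\section{A reduction to the empirical loss}\label{sec:reduction}

Whatever the algorithm, the triangle inequality gives
\begin{equation}\label{eq:split}
\nq{\cP-\priv}\le\nq{\cP-\cP_n}+\nq{\cP_n-\priv}.
\end{equation}
The next lemma bounds the first summand, after which the dataset can be treated as fixed.

\begin{lema}\label{lem:sampling}
For every $\cP\in\Delta_k$,
\[
\EE\nq{\cP-\cP_n}\le\min\Big\{4\sqrt{\frac wn},\ \frac{D_1}{2\sqrt n}\Big\}.
\]
\end{lema}

The square root on $w$ is what \eqref{eq:AM} requires. Symmetrization leads to a Gaussian vector with variances $\cP_n(z)$, and $\cP_n(z)\le\frac1{2w}+\frac w2\cP_n(z)^2$. The first part is isotropic and is controlled by the width. The second is controlled in $\ell_1$, because $\cP_n$ has total mass one.

The lemma also supplies a step missing from \cite[Appendix~C.2]{MLB}. Unbiasedness is checked there for a gradient oracle built from $\cP$, whereas DPAM uses the same $\cP_n$ in every round. That argument therefore controls only the empirical loss.

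\section{Solving the problem in one step: A single Gaussian perturbation}\label{sec:one}

DPAM sees the data only through $T$ noisy copies of $\cP_n$, each with noise level $\sigma_0\sqrt T$. The average of these copies is one copy with noise level $\sigma_0$. Algorithm~\ref{alg:one} draws such a copy directly and fits a distribution to it. The fit is a linear program in $k+1$ variables. Here and below, ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{Perturb once and fit}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{Input}: $(S_n,\Q,(\varepsilon,\delta))$
\State $Y=\cP_n+\sigma_0\xi$, where $\xi\sim\mathcal N(0,I_k)$
\State \textbf{Output}: $\priv\in\argmin_{\D\in\Delta_k}\nq{Y-\D}$
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{thm:one}
Algorithm~\ref{alg:one} is $(\varepsilon,\delta)$-DP, and for every $n\ge1$,
\begin{equation}\label{eq:one}
\EE\nq{\cP-\priv}\le
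\min\Big\{4\sqrt{\frac wn},\ \frac{D_1}{2\sqrt n}\Big\}
+\min\Big\{2,\ \frac{8w\sqrt L}{\varepsilon n}\Big\}.
\end{equation}
In particular, it satisfies \eqref{eq:AM} whenever \eqref{eq:eps} holds. If $\varepsilon^2n\ge L$, it also satisfies \eqref{eq:FW}, even without the summand $\RFW$.
\end{teo}

The cost of privacy in \eqref{eq:one} decays like $1/(\varepsilon n)$, compared with $1/\sqrt{\varepsilon n}$ in \eqref{eq:AM}, and it carries no factor of $\log k$.

\section{Solving the problem iteratively: DPFW and DPAM}\label{sec:iter}

This section treats the two algorithms of \cite{MLB}. It is not needed for Theorem~\ref{thm:one}. Section~\ref{sec:step} isolates the update that the algorithms share, and Sections~\ref{sec:FW} and~\ref{sec:AM} apply it.

\subsection{Bounding a single step}\label{sec:step}

Fix $\alpha>0$. Let $H(\D)=\sum_z\D(z)\log\D(z)\in[-\log k,0]$, and for $v\in\RR^k$ let $\pi(v)\in\Delta_k$ be proportional to $(e^{v(z)/\alpha})_z$. By the definition of the Kullback--Leibler divergence,
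\begin{equation}\label{eq:gibbs}
\alpha\KL(\D\,\|\,\pi(v))=\alpha H(\D)-\langle v,\D\rangle+\alpha\log\textstyle\sum_ze^{v(z)/\alpha}.
\end{equation}
Hence $\pi(v)$ is the unique maximizer in
\[
F(v):=\max_{\D\in\Delta_k}G(v,\D),\qquad G(v,\D):=\langle v,\D-\cP_n\rangle-\alpha H(\D).
\]
Choosing $\D=\cP_n$ shows that $F\ge0$. Both algorithms repeatedly move a vector $v$ towards a query $s$, with the following effect.

\begin{lema}\label{lem:step}
Let $v\in\conv(\Q)$, $s\in\Q$ and $\gamma\in[0,1]$. Put $v'=(1-\gamma)v+\gamma s$ and $m=\nq{\pi(v')-\pi(v)}$. Then $m\le\min\{2,\gamma D_\infty^2/(2\alpha)\}$, and
\[
F(v')\le(1-\gamma)F(v)+\gamma\big[\alpha\log k+m-\langle s,\cP_n-\pi(v)\rangle\big].
\]
\end{lema}

\subsection{The differentially private Frank--Wolfe algorithm}\label{sec:FW}

Algorithm~\ref{alg:FW} is DPFW together with its final conversion to a distribution.

\begin{algorithm}[ht]
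\caption{DPFW \cite{MLB}}\label{alg:FW}
\begin{algorithmic}[1]
\State \textbf{Input}: $(S_n,\Q,(\varepsilon,\delta),\alpha)$ and a fixed $q_0\in\Q$
\State $T=\Big\lceil\frac{D_\infty^{3/2}\varepsilon n}{\sqrt{32\alpha L}\,\log(2|\Q|)}\Big\rceil$,\quad
$\gamma=\min\Big\{1,2\sqrt{\frac{\alpha}{TD_\infty}}\Big\}$,\quad
$\lambda=\frac{4D_\infty\sqrt{2TL}}{\varepsilon n}$
\For{$t=0,\dots,T-1$}
\State $s_t=\argmax_{s\in\Q}\{\langle s,\cP_n-\pi(q_t)\rangle+u_{s,t}\}$, with independent $u_{s,t}\sim\mathrm{Lap}(\lambda)$
\State $q_{t+1}=(1-\gamma)q_t+\gamma s_t$
\EndFor
\State \textbf{Output}: $\priv=\pi(q_U)$, with $U$ uniform on $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

The listing in \cite{MLB} has $D_1$ in both $T$ and $\lambda$, while the accuracy proof there uses $D_\infty$ in $T$ and no diameter in $\lambda$. We use $D_\infty$ in both places, which suffices for privacy. With $D_1$ in $\lambda$, the bound \eqref{eq:FW} is false (Appendix~\ref{app:lower}). The value of $\alpha$ below is that of \cite{MLB}.

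\begin{teo}\label{thm:FW}
Algorithm~\ref{alg:FW} is $(\varepsilon,\delta)$-DP. For $\alpha=\RFW/\log k$,
\[
\EE\nq{\cP-\priv}\le\cO(\RFW)+\frac{D_1}{2\sqrt n}.
\]
\end{teo}

This is \eqref{eq:FW} with the factor $\sqrt{\log k}$ removed from the second summand. Since $-F$ is the empirical version of the dual objective in \cite{MLB}, our proof of this theorem can be read as a condensed form of theirs.

\subsection{Accelerated mirror descent}\label{sec:AM}

Algorithm~\ref{alg:AM} is DPAM.

\begin{algorithm}[ht]
\caption{DPAM \cite{MLB}}\label{alg:AM}
\begin{algorithmic}[1]
\State \textbf{Input}: $(S_n,\Q,(\varepsilon,\delta),\alpha)$
\State $T=\Big\lceil\frac{\varepsilon n\sqrt{\log k}}{w\sqrt L}\Big\rceil$,\quad $\sigma=\sigma_0\sqrt T$,\quad $c=1+\frac{2}{\sqrt{\alpha\sigma}}$
\State $\eta_t=t+c$,\quad $A_t=\sum_{\tau=1}^t\eta_\tau$,\quad $\gamma_t=\eta_t/A_t$,\quad $\D_1=\D_1^{ag}=(1/k,\dots,1/k)$
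\For{$t=1,\dots,T$}
\State $\D_t^{md}=(1-\gamma_t)\D_t^{ag}+\gamma_t\D_t$
\State $s_t=\argmax_{s\in\Q}\langle s,\cP_n-\D_t^{md}+\sigma\xi_t\rangle$, with independent $\xi_t\sim\mathcal N(0,I_k)$
\State $\D_{t+1}=\argmin_{\D\in\Delta_k}\big\{\eta_t[\langle -s_t/\alpha,\D\rangle+H(\D)]+A_{t-1}\KL(\D\,\|\,\D_t)\big\}$
\State $\D_{t+1}^{ag}=(1-\gamma_t)\D_t^{ag}+\gamma_t\D_{t+1}$
\EndFor
\State \textbf{Output}: $\priv=\D_{T+1}^{ag}$
\end{algorithmic}
\end{algorithm}

We correct two misprints. The update in \cite{MLB} is printed with $s_t$ in place of $-s_t/\alpha$, although the stochastic gradient of their loss is $-s_t$ and their regularizer is $\alpha H$. Also, their proof selects $\alpha=\RAM/\log k$, while the statement of their Theorem~5 shows this value multiplied by $L^{1/4}$. We use the value from the proof.

\begin{teo}\label{thm:AM}
Algorithm~\ref{alg:AM} is $(\varepsilon,\delta)$-DP. For $n\ge w^3L/(\varepsilon\log^{3/2}k)$ and $\alpha=\RAM/\log k$,
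\[
\EE\nq{\cP-\priv}\le71\RAM+4\sqrt{\frac wn}.
\]
In particular, it satisfies \eqref{eq:AM} whenever \eqref{eq:eps} holds.
\end{teo}

\section{Conclusion}

The rate \eqref{eq:AM} follows from two facts: noise of level $\sigma_0$ on the histogram costs at most $2\sigma_0w$, and sampling costs at most $4\sqrt{w/n}$. The guarantees for DPFW and DPAM follow from the same sampling lemma and one telescoping inequality. Table~\ref{tab:bounds} collects the results. Iteration remains useful for query classes whose width is much larger than $\log|\Q|$, where multiplicative weights can outperform Algorithm~\ref{alg:one}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\toprule
\textbf{Algorithm}&\textbf{Stated in \cite{MLB}}&\textbf{Proved here}\\
\midrule
DPFW&$\RFW+D_1\sqrt{\log(k)/n}$&$\RFW+D_1/\sqrt n$\\
DPAM&$\RAM$&$\RAM$\\
Algorithm~\ref{alg:one}&&$\sqrt{w/n}+\min\{1,w\sqrt L/(\varepsilon n)\}$\\
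\bottomrule
\end{tabular}
\caption{Expected population loss, up to absolute constants. The row for DPAM assumes \eqref{eq:eps} and $n\ge w^3L/(\varepsilon\log^{3/2}k)$.}
\label{tab:bounds}
\end{table}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Appendix~\ref{app:aux} proves the sampling lemma and Appendix~\ref{app:one} proves Theorem~\ref{thm:one}. Together they are the entire proof of the rate \eqref{eq:AM}. Appendix~\ref{app:iter} treats the two iterative algorithms. Appendix~\ref{app:lower} shows that condition \eqref{eq:eps} and the correction of $\lambda$ are necessary.

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
The second bound follows from \eqref{eq:holder} and
\[
\big(\EE\|\cP-\cP_n\|_\infty\big)^2\le\EE\|\cP-\cP_n\|_2^2=\frac1n\sum_z\cP(z)(1-\cP(z))\le\frac1n .
\]

For the first bound we symmetrize in the usual way \cite{LT}. Let $(z_i')$ be an independent copy of the sample, and let $g_1,\dots,g_n$ be independent standard Gaussians with signs $r_i$. Put $X=n^{-1/2}\sum_ig_ie_{z_i}$. Then
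\[
\EE\nq{\cP-\cP_n}
\le\frac1n\EE\Big\|\sum_ir_i(e_{z_i}-e_{z_i'})\Big\|_\Q
\le\frac2n\EE\Big\|\sum_ir_ie_{z_i}\Big\|_\Q
\le\sqrt{\frac{2\pi}n}\;\EE\nq{X}.
\]
The first step uses Jensen's inequality and the symmetry of $e_{z_i}-e_{z_i'}$. The last uses Jensen's inequality and $\EE[g_i\mid r_i]=\sqrt{2/\pi}\,r_i$.

Now condition on $S_n$. The coordinates of $X$ are independent centered Gaussians with variances $\cP_n(z)$. For independent $\xi,\xi'\sim\mathcal N(0,I_k)$, the vector
\[
X'(z):=\frac{\xi(z)}{\sqrt{2w}}+\sqrt{\frac w2}\,\cP_n(z)\,\xi'(z)
\]
has independent centered Gaussian coordinates with variances $\frac1{2w}+\frac w2\cP_n(z)^2\ge\cP_n(z)$. So $X'$ is distributed as $X$ plus an independent centered vector. By Jensen's inequality and $\nq{\cdot}\le\|\cdot\|_1$,
\[
\EE\nq{X}\le\EE\nq{X'}\le\frac{w}{\sqrt{2w}}+\sqrt{\frac w2}\sum_z\cP_n(z)\,\EE|\xi'(z)|\le\sqrt{2w}.
\]
Thus $\EE\nq{\cP-\cP_n}\le2\sqrt{\pi w/n}\le4\sqrt{w/n}$.
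\end{proof}

\section{Proofs for the results in Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The histogram has $\ell_2$-sensitivity $\sqrt2/n$. So $Y$ is zCDP with parameter $1/(n\sigma_0)^2=\rho_0$, and the output is a function of $Y$.

Since $\cP_n$ is a candidate in the minimization,
\[
\nq{\cP_n-\priv}\le\nq{\cP_n-Y}+\nq{Y-\priv}\le2\nq{Y-\cP_n}=2\sigma_0\nq{\xi}.
\]
The left side is also at most $2$, so its expectation is at most $\min\{2,2\sigma_0w\}$. With \eqref{eq:split} and Lemma~\ref{lem:sampling}, this is \eqref{eq:one}.

To deduce \eqref{eq:AM}, note that $\min\{2,2\sigma_0w\}\le2\sqrt{\sigma_0w}=4\RAM/\log^{1/4}k$ and
\begin{equation}\label{eq:ratio}
\sqrt{\frac wn}=\Big(\frac{\varepsilon}{\sqrt{L\log k}}\Big)^{1/2}\RAM .
\end{equation}
For the last claim, \eqref{eq:holder} and the standard bound $\EE\|\xi\|_\infty\le\sqrt{2\log(2k)}$ give $w\le D_1\sqrt{\log k}$, while $\varepsilon^2n\ge L$ gives $\sigma_0\le4/\sqrt n$.
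\end{proof}

\section{Proofs for the results in Section~\ref{sec:iter}}\label{app:iter}

By \eqref{eq:split} and Lemma~\ref{lem:sampling}, the accuracy claims reduce to bounds on the empirical loss. Throughout this section, expectations are taken with $S_n$ fixed.

\subsection{Proof of Lemma~\ref{lem:step}: A single step}

Since $G$ is affine in its first argument,
\begin{align*}
F(v')&=(1-\gamma)\,G(v,\pi(v'))+\gamma\,G(s,\pi(v'))\\
&\le(1-\gamma)F(v)+\gamma\big[\langle s,\pi(v')-\cP_n\rangle+\alpha\log k\big].
\end{align*}
The claimed inequality follows from $\langle s,\pi(v')\rangle\le\langle s,\pi(v)\rangle+m$.

To bound $m$, put $h=v'-v$ and $p_\theta=\pi(v+\theta h)$. Then $\frac{d}{d\theta}p_\theta(z)=p_\theta(z)(h(z)-\langle h,p_\theta\rangle)/\alpha$. By Cauchy--Schwarz, the $\ell_1$-norm of this derivative is at most $\mathrm{Var}_{p_\theta}(h)^{1/2}/\alpha\le\|h\|_\infty/\alpha\le\gamma D_\infty/\alpha$. Integrating over $\theta\in[0,1]$ and applying \eqref{eq:holder} gives $m\le\gamma D_\infty^2/(2\alpha)$. The bound $m\le2$ holds for any two distributions. \qed

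\subsection{Proof of Theorem~\ref{thm:FW}: Privacy and accuracy of DPFW}\label{app:FW}

\textbf{Privacy.} Fix the earlier selections. Replacing one record changes each score $\langle s,\cP_n-\pi(q_t)\rangle$ by at most $D_\infty/n$. Given the other noise variables, $s$ is selected when $u_{s,t}$ exceeds a threshold, and this threshold moves by at most $2D_\infty/n$. Each round is therefore $(\varepsilon_0,0)$-DP with $\varepsilon_0=2D_\infty/(n\lambda)$. As $T\varepsilon_0^2/2=\rho_0$, Proposition~\ref{prop:dp} applies.

\medskip\noindent\textbf{Accuracy.} With $a=\lambda\log|\Q|$,
\[
\EE\max_su_{s,t}\le a+\sum_s\EE(u_{s,t}-a)_+=a+\lambda/2\le\lambda\log(2|\Q|).
\]
Compare $s_t$ with a maximizer of the noiseless score, whose own noise has mean zero. This gives
\[
\EE\nq{\cP_n-\pi(q_t)}\le\EE\langle s_t,\cP_n-\pi(q_t)\rangle+\lambda\log(2|\Q|).
\]
By Lemma~\ref{lem:step} and $F\ge0$,
\[
\langle s_t,\cP_n-\pi(q_t)\rangle\le\frac{F(q_t)-F(q_{t+1})}\gamma+\alpha\log k+\frac{\gamma D_\infty^2}{2\alpha}.
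\]
The definition of $F$ gives $F(q_0)-F(q_T)\le2\|q_0-q_T\|_\infty\le2D_\infty$. Averaging over $t$, we obtain
\begin{equation}\label{eq:FWgeneral}
\EE\nq{\cP_n-\priv}\le\alpha\log k+\frac{2D_\infty}{\gamma T}+\frac{\gamma D_\infty^2}{2\alpha}+\lambda\log(2|\Q|).
\end{equation}

\noindent\textbf{Parameters.} Write $R=\RFW$ and $\kappa^2=\sqrt{32L}\log(2|\Q|)/(\varepsilon n\sqrt\alpha)$. Then $T=\lceil T_0\rceil$ with $T_0=D_\infty^{3/2}/(\alpha\kappa^2)$. Since $k,|\Q|\ge2$, we have $\alpha\le\frac32R$ and $\kappa^2\le12R^2$. The loss never exceeds $D_\infty$, so we may assume $6R\le D_\infty\le2$. Then $4\alpha\le D_\infty$ and $T_0\ge1$, whence $\gamma=2\sqrt{\alpha/(TD_\infty)}$ and $T_0\le T\le2T_0$. The right side of \eqref{eq:FWgeneral} equals
\[
R+\frac{2D_\infty^{3/2}}{\sqrt{\alpha T}}+D_\infty\kappa^2\sqrt{\alpha T}
\le R+\big(2D_\infty^{3/4}+\sqrt2D_\infty^{7/4}\big)\kappa,
\]
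which is $\cO(R)$. \qed

\subsection{Proof of Theorem~\ref{thm:AM}: Privacy and accuracy of DPAM}

\textbf{Privacy.} The output is a function of $(\cP_n+\sigma\xi_t)_{t\le T}$. This is a single Gaussian mechanism of sensitivity $\sqrt{2T}/n$, so it is zCDP with parameter $T/(n\sigma)^2=\rho_0$.

\medskip\noindent\textbf{Accuracy.} Let $v_1=0\in\conv(\Q)$ and $v_{t+1}=(1-\gamma_t)v_t+\gamma_ts_t$. Then $\D_t=\pi(v_t)$ by induction. Indeed, by \eqref{eq:gibbs}, the objective defining $\D_{t+1}$ equals $A_t\KL(\D\,\|\,\pi(v_{t+1}))$ up to an additive constant. So Lemma~\ref{lem:step} applies to every round, with $m_t:=\nq{\D_{t+1}-\D_t}\le2\min\{1,\gamma_t/\alpha\}$.

Define $f(\D)=\EE_\xi\nq{\cP_n-\D+\sigma\xi}$. By Jensen's inequality, $f(\D)\ge\nq{\cP_n-\D}$. Take the scalar product of $s_t$ with
\[
\cP_n-\D_t^{md}+\sigma\xi_t=(1-\gamma_t)(\cP_n-\D_t^{ag}+\sigma\xi_t)+\gamma_t\sigma\xi_t+\gamma_t(\cP_n-\D_t).
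\]
On the left, $s_t$ attains the seminorm. Since $\xi_t$ is independent of $\D_t^{md}$ and $\D_t^{ag}$, it follows that
\[
\EE f(\D_t^{md})\le(1-\gamma_t)\EE f(\D_t^{ag})+\gamma_t\sigma w+\gamma_t\EE\langle s_t,\cP_n-\D_t\rangle .
\]
Moreover, $\D_{t+1}^{ag}-\D_t^{md}=\gamma_t(\D_{t+1}-\D_t)$, so $f(\D_{t+1}^{ag})\le f(\D_t^{md})+\gamma_tm_t$. When we add the inequality of Lemma~\ref{lem:step}, the scalar products cancel. Hence $E_t:=\EE[f(\D_t^{ag})+F(v_t)]$ satisfies
\[
E_{t+1}\le(1-\gamma_t)E_t+\gamma_t\big(\sigma w+\alpha\log k+4\min\{1,\gamma_t/\alpha\}\big).
\]
Multiply by $A_t$ and sum over $t$. Since $A_t(1-\gamma_t)=A_{t-1}$, $A_0=0$ and $F\ge0$,
\[
\EE\nq{\cP_n-\priv}\le E_{T+1}\le\sigma w+\alpha\log k+\frac4{A_T}\sum_{t=1}^T(t+c)\min\{1,\gamma_t/\alpha\}.
\]
From $A_t\ge t(t+c)/2$ we get $\gamma_t\le2/t$ and $A_T\ge T^2/2$. As $\min\{1,x\}$ is at most both $x$ and $\sqrt x$, the $t$-th summand is at most $2/\alpha+c\sqrt{2/(\alpha t)}$. Therefore
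\begin{equation}\label{eq:AMgeneral}
\EE\nq{\cP_n-\priv}\le\sigma w+\alpha\log k+\frac{16}{\alpha T}+\frac{24\,c}{T\sqrt{\alpha T}}.
\end{equation}

\noindent\textbf{Parameters.} Write $R=\RAM$, so that $T=\lceil\log(k)/R^2\rceil$ and $\sigma_0w=4R^2/\sqrt{\log k}$. The loss never exceeds $2$, so we may assume $R\le1/2$. Then
\[
\alpha\log k=R,\qquad \frac1{\alpha T}\le R,\qquad 4R\le\sigma w\le6R,\qquad \frac1T\le\sqrt R .
\]
The assumption on $n$ gives $wR\le\log k$, and so $\sigma T\ge4\log(k)/(wR)\ge4$. It follows that
\[
\frac cT=\frac1T+\frac2{\sqrt{\alpha T\cdot\sigma T}}\le2\sqrt R .
\]
The right side of \eqref{eq:AMgeneral} is thus at most $(6+1+16+48)R=71R$. The last claim of the theorem follows from \eqref{eq:ratio}. \qed

\section{Lower bounds}\label{app:lower}

The following two examples are not used in the proofs above.

\paragraph{The range of $\varepsilon$.}
Let $\Q=\{-1,1\}^k$, so that $\nq{\cdot}=\|\cdot\|_1$ and $w=k\sqrt{2/\pi}$. For fixed $k$ and $n\to\infty$, the minimax expected $\ell_1$-error for estimating $\cP\in\Delta_k$ is $(1+o(1))\sqrt{2(k-1)/(\pi n)}$, even without privacy \cite{KOPS}. This is at least an absolute constant times $\sqrt{w/n}$. By \eqref{eq:ratio}, no algorithm satisfies \eqref{eq:AM} for all $\cP$ and all large $n$ unless \eqref{eq:eps} holds.

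\paragraph{The noise level of DPFW.}
Let $\Q=\{q,-q\}$, where $q\in\{-1,1\}^k$ and $q(1)\ne q(2)$. Suppose that $\lambda$ is computed with $D_1=2k$ in place of $D_\infty$. Compare the runs for $\cP=e_1$ and $\cP=e_2$. Given the same earlier selections, their scores differ by at most $2$. The privacy computation in Appendix~\ref{app:FW} then bounds the Kullback--Leibler divergence between the outputs by $8T/\lambda^2=(\varepsilon n)^2/(16k^2L)$.

Take $L=1$, $n=k^3$ and $\varepsilon n=\sqrt k$, and let $k\to\infty$. By Pinsker's inequality, the total variation distance between the outputs tends to zero. Since $\nq{e_1-e_2}=2$, one of the two runs has expected loss at least $1-o(1)$, while the right side of \eqref{eq:FW} tends to zero.

\end{document}
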